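# The Value of a Finite Forecast in Real-Time Ride Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ride-sharing model of Özkan and Ward (2020), a platform that knows all future parameters can asymptotically attain the optimum of a continuous linear program. We ask what fraction of that optimum must be lost, in the worst case, when the parameters are known only $H$ time units ahead. The market is large, the parameters are piecewise constant, idle drivers leave at a common rate $\theta$, and the objective is the number of matches. If every acceptance probability is zero or one, the minimax loss is exactly $(1+e^{\theta H/2})^{-2}$ whenever $\theta H\ge 2\ln\frac{1+\sqrt5}{2}\approx0.9624$. It is approached by a policy that commits each assignment gradually. If even one acceptance probability strictly between zero and one is also allowed, exponential decay fails, and the minimax loss is of order $1/(\theta H)$ for long windows. In both cases the loss for short windows is $1/e-c\sqrt{\theta H}+O(\theta H)$, with an explicit constant $c\approx0.3017$.

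**Keywords:** ride sharing • dynamic matching • lookahead • competitive analysis

## 1. Introduction

A ride-sharing platform must answer each request immediately, and the driver it assigns may be the only one able to serve a later customer. Özkan and Ward (2020) study this problem with time-varying arrival rates, impatient drivers, and customers who may refuse an offer. They show that a policy built from a continuous linear program (CLP) is asymptotically optimal, and that it can far outperform the closest driver policy when demand spikes.

These two policies lie at opposite extremes: one uses no forecast, and the other uses the entire future. A real platform lies between them. It may know that a concert ends in twenty minutes and know nothing reliable about the hour after that. How much is such a forecast worth, and how should it be used?

Impatience suggests an answer. A driver who is passed over now is still present $H$ time units later with probability $e^{-\theta H}$, so the unseen future should matter exponentially little. We show that this reasoning is correct when acceptance is deterministic, and we find the exact loss for all but short windows. We also show that it fails when acceptance is probabilistic, a feature that distinguishes the Özkan–Ward model from its predecessors.

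### 1.1. Contributions of this Paper

We measure the worst-case fraction of the CLP optimum lost by the best policy with a sliding forecast window. Throughout, matches have equal weight and drivers share one abandonment rate.

**The Exact Loss Under Deterministic Acceptance.** Suppose that acceptance probabilities are zero or one, as with a pickup radius. For $\theta H\ge H_0:=2\ln\frac{1+\sqrt5}{2}$, the loss is $(1+e^{\theta H/2})^{-2}$ (Corollary 1). Windows of one, two, and five mean patience times thus secure about 85.7%, 92.8%, and 99.4% of the optimum. These guarantees hold for every network and demand pattern, and they cannot be improved.

**A Different Rate Under Probabilistic Acceptance.** Fix any $f\in(0,1)$ and allow the acceptance probabilities $0$, $f$, and $1$. Every policy then has worst-case loss at least of order $1/(\theta H)$ for long windows. That order is achievable for arbitrary acceptance probabilities (Theorem 3). The window needed for a loss of $\epsilon$ therefore grows like $\ln(1/\epsilon)$ in the first model and like $1/\epsilon$ in the second.

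**A Square-Root Law for Short Windows.** In both models, a short forecast improves the classical ratio $1-1/e$ by $c\sqrt{\theta H}+O(\theta H)$, and we identify $c$ (Theorem 4).

Section 2 presents the model. Sections 3 and 4 treat deterministic and probabilistic acceptance, and Section 5 concludes. All proofs are in the appendices.

### 1.2. Literature Review

The ratio $1-1/e$ for online matching without lookahead is due to Karp et al. (1990), and its extension to budgeted allocation is due to Mehta et al. (2007). We use the standard primal–dual accounting that splits each reward between the two sides (Buchbinder et al. 2007, Devanur et al. 2013).

The closest work is that of Feng and Niazadeh (2022). They prove that $1-(1-1/K)^K$ is the optimal ratio when demand arrives in $K$ batches and supply does not perish. Our Theorem 1 and the policy behind Theorem 4 adapt their hard instances and regularized convex programs to decaying supply. A sliding window, however, does not divide demand into separated batches, because new information can arrive between any two decisions. Theorem 2 overcomes this difficulty, and Theorem 3 shows that it cannot be overcome in general.

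Averaging plans made at different times is an idea of Lin et al. (2012), which we use directly for the achievability part of Theorem 3. Gradual commitment is a relative of that idea. Our single-cohort selling problem is related to one-way trading (El-Yaniv et al. 2001).

Lookahead or delay is known to have exponential benefits in strongly convex control (Lin et al. 2021) and in stationary stochastic allocation (Xie et al. 2022). Bray (2026) studies lookahead in an overloaded loss network. Ashlagi et al. (2023) and Han et al. (2027) study adversarial edge-weighted matching in which requests can wait, in the latter case with decaying values. We know of no earlier exact competitive ratio for a sliding window with abandoning supply, and no earlier separation between the two kinds of acceptance.

### 1.3. Notation and Terminology

We measure time in units of the mean driver patience. Thus $\theta=1$, and $H>0$ stands for $\theta H$ from now on. We write $\rho:=e^{-H}$ and $x^+:=\max\{x,0\}$. Step functions are right continuous with finitely many jumps.

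## 2. The Ride-Sharing Model

An *instance* has finitely many driver types $i$ and customer types $j$, and initial driver masses $q_i\ge0$. It also has nonnegative step functions $\lambda_i$, $\mu_j$, and $F_{ij}\le1$, called its *parameters*. The functions $\lambda_i$ and $\mu_j$ vanish after some finite time.

In the market of size $n$, there are initially $\lfloor nq_i\rfloor$ drivers of type $i$. Drivers and customers arrive in independent Poisson processes with rates $n\lambda_i(t)$ and $n\mu_j(t)$, and each idle driver leaves at rate one. An arriving customer may be offered one idle driver. A type $j$ customer accepts a type $i$ driver with probability $F_{ij}(t)$, independently of the past. On acceptance both leave, and otherwise only the customer leaves. This is the model of Özkan and Ward (2020) with a common abandonment rate and unit weights.

A *plan* is a family of measurable offer fractions $x_{ij}(t)\ge0$ with $\sum_i x_{ij}(t)\le1$ and

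$$\sum_j\int_0^t e^s\mu_j(s)F_{ij}(s)x_{ij}(s)\,ds\le q_i+\int_0^te^s\lambda_i(s)\,ds\qquad\text{for all }i,t.\tag{1}$$

Constraint (1) says that the fluid queue, multiplied by $e^t$, is nonnegative. The *value* of a plan is $\sum_{i,j}\int\mu_jF_{ij}x_{ij}\,dt$, and the largest value $V$ is the CLP optimum.

We call mass counted with the factor $e^s$ *weighted mass*. In weighted units drivers never leave, and a unit matched at time $t$ is worth $e^{-t}$.

### 2.1. Policies with a Forecast Window

A policy has *window $H$* if its decision at time $t$ depends only on the market size, the types, the initial masses, the observed history, private randomness, and the parameters on $[0,t+H]$. It does not foresee individual arrivals or acceptances. Let $D^n$ be its total number of matches. For a set $\mathcal P$ with $\{0,1\}\subseteq\mathcal P\subseteq[0,1]$, define the *minimax loss*

$$\mathcal L_{\mathcal P}(H):=1-\sup_{\text{policies}}\ \inf_{\text{instances}}\ \liminf_{n\to\infty}\frac{\mathbf E[D^n]}{nV}.$$

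The supremum is over policies with window $H$. The infimum is over instances with $V>0$ whose acceptance probabilities lie in $\mathcal P$.

A *planning rule with window $H$* assigns to each instance a plan whose restriction to $[0,t]$ depends on the parameters only through their restriction to $[0,t+H]$.

**Lemma 1.** *(a) If a planning rule with window $H$ produces step functions, then there is a policy with window $H$ for which $D^n/n$ converges almost surely to the value of the plan on every instance.*

*(b) For every policy with window $H$ and every $n$, there is a planning rule with window $H$ whose value on each instance is $\mathbf E[D^n]/n$.*

### 2.2. A Finite Allocation Problem

Fix an integer $L\ge1$ and let $\Delta:=H/L$. *Period* $k$ is $[k\Delta,(k+1)\Delta)$. Cut each period into *cells* at the jumps of the parameters.

- The drivers of one type arriving in one cell form a *cohort* $a$, with weighted mass $c_a$. The initial drivers of each type form an additional cohort in the first cell.
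- The customers of one type arriving in one cell form a *batch* $b$, with weighted mass $d_b$. A batch in period $k$ has value $v_b:=e^{-(k+1)\Delta}$.
- If the cell of $a$ is no later than that of $b$, then $F_{ab}$ is the acceptance probability of their types in the cell of $b$. Otherwise $F_{ab}:=0$.

We omit cohorts and batches of zero mass. An *allocation* is an array $\xi\ge0$ with $\sum_a\xi_{ab}\le d_b$ and $\sum_bF_{ab}\xi_{ab}\le c_a$. Its value is $W(\xi):=\sum v_bF_{ab}\xi_{ab}$, and $W^*$ is the largest such value.

**Lemma 2.** *We have $W^*\ge e^{-\Delta}V$. Every allocation $\xi$ yields a step-function plan of value at least $W(\xi)$. The resulting rule has window $H$ if the allocation of the batches of period $k$ depends only on periods up to $k+L-1$.*

We will use weak duality in the following form. If $u_b,I_a\ge0$ and $u_b+F_{ab}I_a\ge F_{ab}v_b'$ for all $a,b$, then every allocation satisfies

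$$\sum_bd_bu_b+\sum_ac_aI_a\ \ge\ \sum_{a,b}v_b'F_{ab}\xi_{ab}.\tag{2}$$

## 3. A Minimax Optimal Policy Under Deterministic Acceptance

Section 3.1 bounds the performance of all policies. Section 3.2 constructs a selling rule for one cohort, and Section 3.3 uses that rule to meet the bound.

### 3.1. A Bound for All Policies

For $\alpha_0,\dots,\alpha_{K-1}\in[0,1)$, set

$$B_0=1,\qquad B_{l+1}=1+e^H\Big(\frac{B_l}{1-\alpha_l}-1\Big),\qquad \delta(H):=\sup_{K,\alpha}\frac{\alpha_0+\dots+\alpha_{K-1}}{B_K}.\tag{3}$$

**Theorem 1.** *For every $H>0$ and every $\mathcal P$,*
$$\mathcal L_{\mathcal P}(H)\ge\delta(H)\ge(1+e^{H/2})^{-2}.$$

The proof is in Appendix B. The hard instances consist of demand surges slightly more than $H$ apart. The last expression comes from just two surges.

### 3.2. A Selling Rule for One Cohort

Assume $H\ge H_0$, and define

$$r:=e^{-H/2},\quad p:=\frac1{1+r},\quad\kappa:=1-p,\quad\ell:=p\rho,\quad\gamma:=\frac1r-r.$$

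Then $\kappa^2=(1+e^{H/2})^{-2}$ and $p-\ell=\kappa\gamma=1-r$. The assumption $H\ge H_0$ is equivalent to $\gamma\ge1$. By the time a batch has been visible for $h\in[0,H]$ time units, our policy will have committed at least the fraction

$$G(h):=\Big(\frac{e^h-1}{e^H-1}\Big)^{\gamma}$$

of it.

Cohorts decide how much to supply by responding to prices. Let $E(y):=y-\ell-\ell\ln(y/\ell)$. This function is nonnegative on $(0,\infty)$ and maps $[\ell,\infty)$ increasingly onto $[0,\infty)$.

**Definition 1 (Selling Rule).** Let $M(\tau)\ge0$, $\tau\ge\tau_0$, be a piecewise constant price path, and put $m(\tau):=e^\tau M(\tau)$. Let $y\ge\ell$ and $w=E(y)$ solve

$$w'=\gamma m-\ell-(\gamma-1)y,\qquad w(\tau_0)=0,\tag{4}$$

where the right side is replaced by its positive part when $w=0$. The *target sales* and *target income* per unit mass are

$$z:=\kappa\Big(\frac{y-\ell}{p-\ell}\Big)^\gamma,\qquad A(\tau):=\int_{\tau_0}^\tau M\,dz.$$

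The drift in (4) is continuous and nonincreasing in $w$, with linear growth, so the reflected equation has a unique absolutely continuous solution. For two price paths, $(w-\tilde w)^+$ has derivative at most $\gamma(m-\tilde m)^+$. Hence the increment of $z$ over an interval of constant price is a continuous nondecreasing function of that price. The target is only bookkeeping, and it may decrease or exceed one.

**Proposition 1.** *Suppose that $H\ge H_0$ and $0\le M(\tau)\le e^{-\tau}$. For every $t\ge\tau_0$,*

$$A(t+H)\ge\int_0^HM(t+s)\,dG(s)-\kappa^2e^{-t}.\tag{5}$$

*Moreover, for $h\in[0,H]$ and $\tau=t+h$,*

$$A(\tau)+(1-z(\tau))e^{-\tau}\ge\int_0^hM(t+s)\,dG(s)+(1-G(h))e^{-\tau}-\kappa^2e^{-t}.\tag{6}$$

The proof is in Appendix C. Inequality (5) says that the income of one cohort nearly covers the average price paid by any batch that buys on the schedule $G$. Inequality (6) says the same when trading is interrupted and both sides settle their remaining mass at the price $e^{-\tau}$.

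### 3.3. The Gradual Commitment Policy

Suppose that every $F_{ab}$ is zero or one, and call $a$ and $b$ *compatible* if $F_{ab}=1$. The policy performs step $k$ as soon as all of period $k$ is visible. In that step it advances the selling rule of each open cohort over the interval $[k\Delta,(k+1)\Delta)$. The rule of a cohort starts at the beginning of its own period. All prices are internal to the computation.

**Definition 2 (Gradual Commitment).** In step $k$, put $\bar v:=e^{-(k+1)\Delta}$ and proceed as follows.

1. Declare the cohorts and batches of period $k$ *open*. Split the uncommitted mass of each open batch $b$, say of period $k'$, into a *slice* and a *remainder*. With $h=(k-k')\Delta$, these have masses $d_b[G(h+\Delta)-G(h)]$ and $d_b[1-G(h+\Delta)]$. The *options* of $b$ are its compatible open cohorts. If $k'=k$, it also has option $0$, which means going unserved.

2. For each open cohort, let $S_a(M)$ be $c_a$ times the increment of its target sales at price $M$ in this step. Define the convex function
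$$\Phi_a(\sigma):=\max_{0\le M\le\bar v}\Big\{M\sigma-\int_0^MS_a(P)\,dP\Big\}.$$

3. Distribute every slice and every remainder fully among its options, in nonnegative amounts $\sigma_{ab}$ and $\eta_{ab}$, so as to minimize
$$\sum_{a\ne0}\Phi_a\Big(\sum_b\sigma_{ab}\Big)+\bar v\sum_b(\sigma_{0b}+\eta_{0b}).\tag{7}$$
For each cohort $a$, require that $\sum_b(\sigma_{ab}+\eta_{ab})$ not exceed its uncommitted mass. Let $\nu_a\ge0$ be the multiplier of this constraint, and let $P_a\in[0,\bar v]$ be the subgradient of $\Phi_a$ in the optimality conditions.

4. Commit the slices at the prices $M_a:=\min\{P_a+\nu_a,\bar v\}$ and $M_0:=\bar v$. Advance the selling rule of $a$ at price $M_a$.

5. *Close* each cohort with $\nu_a>0$, and each batch left with no compatible open cohort. Commit the remainders of these batches, as distributed in (7), at price $\bar v$. Close also each batch that is fully committed. All other remainders stay uncommitted.

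A batch of period $k$ is fully committed by step $k+L-1$, so Lemmas 1 and 2 turn this procedure into a policy with window $H$.

**Theorem 2.** *Let $H\ge H_0$. On every instance with acceptance probabilities in $\{0,1\}$, gradual commitment is well defined and satisfies*
$$\lim_{n\to\infty}D^n/n\ \ge\ (e^{-\Delta}-\kappa^2)V\quad\text{a.s.}$$

The proof is in Appendix D. Letting $L\to\infty$, and using Fatou's lemma and Theorem 1, gives our main result.

**Corollary 1.** *For every $H\ge2\ln\frac{1+\sqrt5}{2}$,*
$$\mathcal L_{\{0,1\}}(H)=\frac1{(1+e^{H/2})^2}.$$

In this range, no pattern of arrivals is harder than two isolated surges.

## 4. Probabilistic Acceptance

### 4.1. Long Windows

**Theorem 3.** *Suppose that $\mathcal P$ contains some $f\in(0,1)$. For every $H>0$,*
$$\frac{1}{4(1+1/f)^2\lceil H/\ln(1/f)\rceil+6}\ \le\ \mathcal L_{\mathcal P}(H)\ \le\ \frac{1-e^{-H}}H.$$

The proof is in Appendix E. Switching a group of customers from drivers they always accept to drivers they accept with probability $f$ frees more drivers than it uses. A chain of such switches can offset abandonment exactly. One decision made now then remains worth a constant number of matches arbitrarily far into the future, while the chain that transmits its effect contains only $O(H)$ matches.

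### 4.2. Short Windows

**Theorem 4.** *For every $\mathcal P$ and every $H>0$, we have $\delta(H)\le\mathcal L_{\mathcal P}(H)\le e^H\delta(H)$. As $H\downarrow0$,*
$$\mathcal L_{\mathcal P}(H)=\frac1e-c\sqrt H+O(H),\qquad c:=\frac{\sqrt2}{e}\int_0^1\sqrt{1-e^{-s}}\,ds\approx0.3017.$$

The proof is in Appendix F. The marginal value of extending a very short forecast is thus unbounded.

## 5. Concluding Remarks

How far ahead a platform must forecast depends on customer acceptance as well as on driver patience. Under deterministic acceptance, a few patience times suffice. Under probabilistic acceptance, abandonment does not shield present decisions from the distant future.

Two quantities remain undetermined: the exact value of $\mathcal L_{\{0,1\}}(H)$ for $0<H<H_0$, and the sharp constant in Theorem 3. Our results also do not cover forecast errors, type-dependent patience, or drivers who return after a trip.

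## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** The randomized policy of Özkan and Ward (2020) offers type $i$ to a type $j$ customer with probability $x_{ij}(t)$, provided such a driver is present. Their Theorem 2 shows that, for a feasible plan consisting of Borel simple functions, the scaled number of matches converges almost surely to the value of the plan. This proves (a).

For (b), expected offers are bounded by expected arrivals on every time interval. The expected offers of type $i$ to type $j$ therefore have a density $n\mu_jx_{ij}$ with $\sum_ix_{ij}\le1$. We set $x_{ij}=0$ where $\mu_j=0$. Acceptance is independent of the past, so the expected matches have density $n\mu_jF_{ij}x_{ij}$. The expected queue divided by $n$ satisfies
$$\bar q_i'=\lambda_i-\bar q_i-\sum_j\mu_jF_{ij}x_{ij},\qquad \bar q_i\ge0,\qquad \bar q_i(0)\le q_i,$$
which gives (1). Instances that agree on $[0,t+H]$ generate the same law on $[0,t]$, and hence the same plan there, almost everywhere. ∎

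**Lemma 2.** Given a plan, charge the weighted consumption of each driver type to its cohorts in order of arrival. By (1) at the ends of cells, no batch is charged to a later cohort. A weighted unit matched in the cell of $b$ is worth at most $e^\Delta v_b$. Hence $V\le e^\Delta W^*$.

Conversely, given $\xi$, set $x_{ij}=\sum_{a\text{ of type }i}\xi_{ab}/d_b$ on the cell of each type $j$ batch $b$, and $x_{ij}=0$ elsewhere. Then (1) holds at the ends of cells. Within a cell, the derivative of its slack is a constant times $e^t$, so (1) holds throughout. Each matched unit is worth at least $v_b$. Finally, periods up to $k+L-1$ are visible at time $k\Delta$. ∎

## Appendix B. Proof of Theorem 1

By Lemma 1(b), it suffices to give a finite family of instances such that every planning rule does badly on at least one of them. One member of the family is then bad for infinitely many $n$.

By continuity, we may take the $\alpha_l$ rational. Put $\alpha_K:=1$ and $s_l:=\prod_{l'<l}(1-\alpha_{l'})$. Recursion (3) reads
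$$\rho^{l+1}s_{l+1}(B_{l+1}-1)=\rho^ls_l(B_l-1+\alpha_l).$$
Summing gives $\sum_{l\le K}\rho^ls_l\alpha_l=\rho^Ks_KB_K$.

Choose $N$ so that every $Ns_l$ is an integer. Take $N$ driver types, each with initial mass $1/N$ and no arrivals. Choose nested sets of types $\mathcal S_0\supseteq\dots\supseteq\mathcal S_K$ uniformly at random subject to $|\mathcal S_l|=Ns_l$.

Surge $l$ starts at time $l(H+2\epsilon)$, lasts $\epsilon$, and has weighted mass $s_l\alpha_l$. Its customers accept exactly the types in $\mathcal S_l$. Their acceptance probabilities are set to zero outside the surge. Serving surge $l$ from $\mathcal S_l\setminus\mathcal S_{l+1}$, with $\mathcal S_{K+1}=\emptyset$, shows that
$$V\ge e^{-(2K+1)\epsilon}\rho^Ks_KB_K.$$

Let $n_l\le s_l\alpha_l$ be the expected weighted mass that a rule matches in surge $l$. Its decisions during that surge depend only on $\mathcal S_0,\dots,\mathcal S_l$. The expected amount it takes from $\mathcal S_K$ is therefore $n_ls_K/s_l$, and so $n_K\le s_K-\sum_{l<K}n_ls_K/s_l$. The expected value of the rule is at most
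$$\rho^Ks_K+\sum_{l<K}n_l\Big(\rho^l-\rho^K\frac{s_K}{s_l}\Big)\le\rho^Ks_K\Big(B_K-\sum_{l<K}\alpha_l\Big),$$
because the coefficients of the $n_l$ are nonnegative. Letting $\epsilon\downarrow0$ proves the first inequality of the theorem. For the second, take $K=1$ and $\alpha_0=(1+e^{H/2})^{-1}$, which gives $B_1=1+e^{H/2}$. ∎

## Appendix C. Proof of Proposition 1

Write
$$U:=e^H,\qquad g(h):=\frac{e^h-1}{U-1},\qquad \beta:=(U-1)\kappa^2=\frac{1-r}{1+r}.$$
The hypothesis $H\ge H_0$ means that $r\le r_0:=(\sqrt5-1)/2$.

### C.1. Two Pathwise Estimates

We first show that

$$A(\tau)\ge e^{-\tau}z(\tau)y(\tau).\tag{C.1}$$

Consider an interval of constant price. Where $y>\ell$, put $\omega:=\gamma y/(y-\ell)$. Equation (4) gives $y'=y+\omega(m-y)$ and $z'=\omega zy'/y$. Hence
$$e^\tau(A-e^{-\tau}zy)'=(m-y)z'-\omega z(m-y)=\frac{\omega^2z(m-y)^2}{y}\ge0.$$
Also, $A-Mz$ is constant on the interval, so $A-e^{-\tau}zy$ has the same value at all times in the interval at which $y=\ell$. This continuous function is therefore no smaller at the end of the interval than at its start. It vanishes at $\tau_0$, which proves (C.1).

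Next, fix $t$ and define
$$C(h):=e^t\int_0^hM(t+s)\,dG(s)=\frac{\gamma}{U-1}\int_0^hm(t+s)g(s)^{\gamma-1}\,ds.$$
From here on, $w$, $y$, and $z$ are evaluated at $t+h$. We claim that

$$(U-1)C(h)\le g(h)^{\gamma-1}(w+\ell h).\tag{C.2}$$

This holds at $h=0$. Since $w+\ell h-(1-e^{-h})y=E(ye^{-h})\ge0$, the derivative of the right side is almost everywhere
$$g^{\gamma-1}\Big[w'+\ell+(\gamma-1)\frac{w+\ell h}{1-e^{-h}}\Big]\ge g^{\gamma-1}\big[w'+\ell+(\gamma-1)y\big]\ge\gamma m\,g^{\gamma-1}.$$
Integrating proves (C.2).

### C.2. Proof of (5)

By (C.1), (C.2), and $\kappa^2=\rho p^2$, it suffices to show that
$$\varphi(y):=zy+p^2-\frac{E(y)+\ell H}{1-\rho}\ge0\qquad\text{for }y\ge\ell,$$
where $z$ is regarded as a function of $y$. Since $E(p)+\ell H=p(1-\rho)$, we have $\varphi(p)=0$. Also $H\le1/r-r$ and $r(1+r)\le1$. Hence $\rho H\le1-r$, which is equivalent to $\varphi(\ell)\ge0$.

Write $y=\ell+(1-r)\zeta$. Then $z=\kappa\zeta^\gamma$ and $dz/dy=\zeta^{\gamma-1}$, so
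$$\varphi'(y)=\frac\zeta y\big(\chi(\zeta)-p\big),\qquad\chi(\zeta):=\kappa y\zeta^{\gamma-1}+y^2\zeta^{\gamma-2}.$$
The function $\chi$ is a positive combination of powers of $\zeta$, and so it is convex in $\ln\zeta$. Moreover, $\chi(1)=p$, and $\chi'(1)\ge2p(1-r)-p^2>0$ because $\rho<1/2$. Thus $\varphi'>0$ on $(p,\infty)$. On $(\ell,p)$, it changes sign at most once, from positive to negative. Therefore $\varphi\ge\min\{\varphi(\ell),\varphi(p)\}=0$.

### C.3. Proof of (6)

Put $X:=(U-1)z(1-y)$. By (C.1), it suffices to prove

$$(U-1)\big[C(h)-e^{-h}G(h)\big]+e^{-h}X\le\beta.\tag{C.3}$$

With $y=p+\kappa\sigma$, we have $X=\beta(1+\sigma/\gamma)^\gamma(1-\sigma)$, and
$$\frac{dX}{d\sigma}=-\beta\sigma(1+1/\gamma)(1+\sigma/\gamma)^{\gamma-1}.$$
Let $u:=y-p$ and $R:=1+r-r^2$, and note that $(U-1)(1+1/\gamma)=UR$. It follows that

$$X\le\beta\ \text{ always},\qquad X\le\beta-\tfrac12URu^2\ \text{ if }u\ge0.\tag{C.4}$$

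Since $m\le1$, integration by parts also gives

$$C(h)-e^{-h}G(h)\le\int_0^he^{-s}G(s)\,ds.\tag{C.5}$$

**Case 1: $r\le1/3$.** We have $(\ln G)'\ge\gamma/(1-\rho)=1/r$, so $G(s)\le e^{-(H-s)/r}$. Hence
$$\int_0^He^{-s}G(s)\,ds\le\frac{\rho r}{1-r}\le\rho\beta=\kappa^2(1-\rho).$$
Because $G$ is increasing, its mean under the weight $e^{-s}$ is no larger on $[0,h]$ than on $[0,H]$. The right side of (C.5) is therefore at most $\kappa^2(1-e^{-h})$. Together with $X\le\beta$, this proves (C.3).

**Case 2: $1/3\le r\le r_0$.** Here $R\ge11/9$, $\ell\ge1/12$, and $1-r>0.38$. Using $(U-1)e^{-s}G(s)=g(s)^{\gamma-1}(1-e^{-s})$ in (C.2) and (C.5), we see that the first term of (C.3) is at most
$$g(h)^{\gamma-1}\big[\min\{h,w+\ell h\}-1+e^{-h}\big].$$
If the bracket is negative, (C.3) follows from $X\le\beta$. Otherwise we may drop the factor $g^{\gamma-1}\le1$. It thus suffices to prove, for each fixed $y\ge\ell$ and all $h\in[0,H]$, that
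$$\Theta(h):=\min\{h,w+\ell h\}-1+(1+X)e^{-h}\le\beta.$$
Raising $y$ from below $p$ to $p$ increases both $w$ and $X$, so we assume $u\ge0$.

*The endpoints.* We have $\Theta(0)=X\le\beta$. Next, use (C.4) together with
$$w+\ell H=1-r+u-\ell\ln(1+u/p),\qquad \beta+r-(1+\beta)\rho=1-r.$$
These give
$$\Theta(H)-\beta\le u-\tfrac{11}{18}u^2-\tfrac1{12}\ln(1+u)-(1-r).$$
The first three terms total less than $0.35$ if $u\le1/2$. They total at most $\frac9{22}-\frac1{12}\ln\frac32<0.38$ if $u\ge1/2$. Hence $\Theta(H)\le\beta$.

*The monotone subcase.* If $1+X\le0$, then $\Theta$ is nondecreasing, and we are done. This covers all $y\ge3/2$. Indeed, then $u\ge(1+3r)/(2+2r)$, so
$$\tfrac12URu^2\ge\frac{11}{9}\cdot\frac{(3+1/r)^2}{8(1+r)^2}\ge\frac2{1+r}=1+\beta,$$
because $\frac{11}9(3+1/r)^2>26>16(1+r)$ for $r\le r_0$.

*The remaining subcase.* Now $p\le y<3/2$ and $1+X>0$. The function $\Theta$ is convex on each side of $h_*:=w/(1-\ell)$. We therefore need to check only $h=h_*$, and only when $h_*<H$. The inequality $\Theta(h_*)\le\beta$ is equivalent to
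$$\int_0^{h_*}(s-\beta)e^s\,ds\le\beta-X.$$
This is clear if $h_*\le\beta$. Otherwise the integral is at most $\frac12U(h_*-\beta)^2-\frac12\beta^2$, and by (C.4) it suffices to show that

$$(h_*-\beta)^2\le r^2\beta^2+Ru^2.\tag{C.6}$$

We have $1-\ell=pR$ and $H=2\ln(1/r)\ge4\beta$. Also $E'\le1-2\ell/3$ on $[p,3/2]$. Therefore
$$h_*\le\frac{1-\rho-\rho H}{R}+\Big(1+\frac{r^2}{3R}\Big)u\le\beta+\frac{(1-2r)^+}{\sqrt R}\,r\beta+\Big(1+\frac{3r^2}{11}\Big)u.$$
By the Cauchy–Schwarz inequality, (C.6) follows if
$$\big((1-2r)^+\big)^2+\big(1+3r^2/11\big)^2\le R.$$
The left side is convex in $r$. It is less than $1.18$ at $r=1/3$ and less than $1.22$ at $r=r_0$. Both numbers are below $11/9\le R$. ∎

## Appendix D. Proof of Theorem 2

**Feasibility.** Suppose that, at the start of a step, the uncommitted mass of the old open batches can be placed on the open cohorts. Since new batches may use option $0$, problem (7) is feasible. Its objective is finite and convex and its feasible set is a polytope, so an optimum and multipliers exist.

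Put $P_0:=0$ and $\nu_0:=\bar v$. The optimality conditions say that a slice uses only options minimizing $P_a+\nu_a$, and a remainder uses only options minimizing $\nu_a$. Thus a batch that stays open places its remainder on cohorts that stay open, and feasibility persists to the next step. A cohort that closes has a tight constraint and carries remainders only of batches that close. It is therefore sold out.

The optimality conditions also show that a slice pays at most $M_a$ for each of its options $a$. With $\sigma_a:=\sum_b\sigma_{ab}$, the condition $P_a\in\partial\Phi_a(\sigma_a)$ means that

$$\sigma_a\le S_a(P_a)\ \text{ if }P_a<\bar v,\qquad\sigma_a\ge S_a(P_a)\ \text{ if }P_a>0.\tag{D.1}$$

**Actual and target income.** Let $\tilde z$ and $\tilde A$ be the actual sales and income per unit mass of a cohort $a$. After every step that leaves it open,

$$\tilde A-P\tilde z\ge A-Pz\qquad\text{for all }P\in[0,\bar v].\tag{D.2}$$

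Indeed, $M_a=P_a$ in such a step. The difference of the two sides changes by $(M_a-P)(\sigma_a-S_a(M_a))/c_a$, which is nonnegative by (D.1). Since $\bar v$ decreases from step to step, (D.2) follows by induction.

Let $I_a$ be the final income per unit mass of $a$. Suppose that $a$ closes in step $k$, and put $\tau=(k+1)\Delta$. In terms of the state before that step,
$$I_a=\bar v+(\tilde A-\bar v\tilde z)-(\bar v-M_a)\sigma_a/c_a.$$
If $M_a<\bar v$, then $\sigma_a\le S_a(P_a)\le S_a(M_a)$. If $M_a=\bar v$, the last term vanishes. In either case, (D.2) yields

$$I_a\ge A(\tau)+(1-z(\tau))e^{-\tau}.\tag{D.3}$$

**Dual feasibility.** Let $b$ be a batch of period $k'$, put $t=k'\Delta$, and let $\pi_b$ be its average price over its whole mass, including any unserved part. Then $\pi_b\le v_b$. We claim that every compatible cohort $a$ satisfies

$$I_a\ge\pi_b-\kappa^2e^{-t}.\tag{D.4}$$

The selling rule of $a$ starts no later than $t$, and its prices satisfy the hypothesis of Proposition 1. There are three cases.

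- If $a$ is still open after step $k'+L-1$, then $b$ is committed entirely in slices, each at no more than the current price of $a$. Actual income never decreases, so (D.2) with $P=0$ and (5) give (D.4).
- If $a$ closes in a step $k\in[k',k'+L-1]$, then $b$ pays at most the price of $a$ on its slices through step $k$. It pays at most $e^{-(k+1)\Delta}$ on the rest. Now (D.3) and (6) give (D.4).
- If $a$ closes in a step $k<k'$, then (D.3) and (6) with $h=0$ give $I_a\ge(1-\kappa^2)e^{-(k+1)\Delta}\ge(1-\kappa^2)e^{-t}$. This implies (D.4).

Mass goes unserved only in the first step of its batch, where it pays exactly $v_b$. The resulting allocation therefore has value
$$W(\xi)=\sum_bd_b(v_b-\pi_b)+\sum_ac_aI_a.$$
By (D.4), inequality (2) applies with $u_b=v_b-\pi_b$ and $v_b'=(1-\kappa^2e^\Delta)v_b$. Hence $W(\xi)\ge(1-\kappa^2e^\Delta)W^*$, and Lemmas 1 and 2 complete the proof. ∎

## Appendix E. Proof of Theorem 3

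### E.1. The Lower Bound on the Loss

Let $K:=\lceil H/\ln(1/f)\rceil$ and $v_l:=f^l/(1+f)$. A *surge of value $v$* is a customer type that arrives only during an interval of length $\epsilon<\ln(1+f)$ starting at time $\ln(1/v)$. Its acceptance probabilities vanish outside that interval. Each weighted unit matched in it is worth between $e^{-\epsilon}v$ and $v$.

A *chain* has driver types $\mathsf A_l$ for $0\le l\le K$, and $\mathsf B_l,\mathsf C_l$ for $0\le l<K$. Their initial masses are $1/v_l$, $1/(fv_l)$, and $1/(f^2v_l)$, respectively, and no further drivers arrive. For each $l<K$, the chain has the following three surges. Unlisted acceptance probabilities are zero.

| Value | Weighted mass | First option (acceptance) | Second option (acceptance) |
|---|---|---|---|
| $v_l$ | $1/(fv_l)$ | $\mathsf A_l$ ($f$) | $\mathsf B_l$ ($1$) |
| $v_l$ | $1/(f^2v_l)$ | $\mathsf B_l$ ($f$) | $\mathsf C_l$ ($1$) |
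| $(1+f)v_l$ | $1/(f^2v_l)$ | $\mathsf C_l$ ($1$) | $\mathsf A_{l+1}$ ($f$) |

Take two disjoint chains and add two surges.

- The *opening* surge has value $1$ and weighted mass $1/v_0$. It accepts type $\mathsf A_0$ of either chain with probability one.
- The *final* surge has value $v_K$ and weighted mass $1/v_K$. It accepts only type $\mathsf A_K$ of one chain, with probability one.

Call the latter chain *active* and the other *passive*. The two choices of active chain give two instances, which agree beyond time $H+\epsilon$.

Let all customers in the active chain use their first option, and all customers in the passive chain their second. This is feasible. At the stated values, each triple of surges earns $(1+1/f)^2$. The passive $\mathsf A_0$ remains free for the opening surge, and the active $\mathsf A_K$ for the final surge. Thus
$$V\ge e^{-\epsilon}Q,\qquad Q:=2K(1+1/f)^2+2+f.$$

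A rule with window $H$ treats the opening surge identically in both instances. It matches weighted mass at most $1/(2v_0)$ of that surge to one of the chains. Consider the instance in which that chain is passive, and assign dual variables as follows.

| Chain | Prices of $\mathsf A_l,\mathsf B_l,\mathsf C_l$ | Utilities of the three surges |
|---|---|---|
| Active | $v_l,\ v_l,\ v_l$ | $0,\ 0,\ fv_l$ |
| Passive | $0,\ (1-f)v_l,\ (1-f^2)v_l$ | $fv_l,\ f^2v_l,\ f(1+f)v_l$ |

Give the final surge utility $0$ and the opening surge utility $1-v_0$. Each index $l<K$ contributes $(1+1/f)^2$ per chain to the dual objective. The active $\mathsf A_K$ contributes $1$ and the opening surge contributes $f$, so the total is $Q-1$.

On every edge but one, the utility equals the acceptance probability times the difference between value and price. The exception is the edge from the opening surge to the passive chain, where the utility falls short by $v_0$. By weak duality, the value of the rule is at most
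$$Q-1+v_0\cdot\frac1{2v_0}=Q-\frac12.$$
Applying Lemma 1(b) and letting $\epsilon\downarrow0$ gives $\mathcal L_{\mathcal P}(H)\ge1/(2Q)$, which implies the stated bound.

### E.2. The Upper Bound on the Loss

Partition the periods into consecutive blocks of $L$ periods, allowing the first block to be shorter. There are $L$ such partitions, and each block is visible at its start.

Fix a partition. In a block $[\tau',\tau)$, allocate its batches so as to maximize $\sum(v_b-e^{-\tau})F_{ab}\xi_{ab}$, subject to the remaining cohort masses. Let $u_b$ and $\nu_a$ be optimal dual variables, and regard $a$ as selling at the price $M_a:=e^{-\tau}+\nu_a$.

If $a$ is never exhausted, set $I_a:=0$. If it is exhausted in the block $[\tau',\tau)$, set $I_a:=\min\{M_a,e^{-\tau'}\}$. Every sale by $a$ is at a price of at least $I_a$. By complementary slackness,
$$W(\xi)\ge\sum_b d_bu_b+\sum_a c_aI_a.$$

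For $b$ in the block $[\tau',\tau)$ and $F_{ab}>0$, we claim that $u_b+F_{ab}I_a\ge F_{ab}(v_b-e^{-\tau})$.

- If $a$ survives the block, then $\nu_a=0$, and the claim is dual feasibility.
- If $a$ is exhausted in the block, use $u_b\ge F_{ab}(v_b-M_a)^+$ and $v_b\le e^{-\tau'}$.
- If $a$ was exhausted earlier, then $I_a\ge e^{-\tau'}\ge v_b$.

Apply (2) to one fixed optimal allocation and average over the $L$ partitions. For each batch, $e^{-\tau}/v_b$ takes each of the values $e^{-l\Delta}$, $0\le l<L$, exactly once. The average of the $L$ allocations is feasible and has value at least
$$\Big(1-\frac1L\sum_{l=0}^{L-1}e^{-l\Delta}\Big)W^*.$$
Now use Lemmas 1 and 2 and let $L\to\infty$. ∎

## Appendix F. Proof of Theorem 4

### F.1. A Block Policy

Theorem 1 gives the lower bound and shows that $\delta:=\delta(H)\in(0,1]$. For the upper bound, use the blocks $[lH,(l+1)H)$. In block $l$, we have $\rho^{l+1}\le v_b\le\rho^l$.

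Each cohort carries a number $B_a$, initially one. In block $l$, maximize
$$\sum_{a,b}v_bF_{ab}\xi_{ab}+\delta\rho^l\sum_ac_aB_a\ln(1-\alpha_a),\qquad\alpha_a:=\frac1{c_a}\sum_bF_{ab}\xi_{ab},$$
over $\xi\ge0$ with $\sum_a\xi_{ab}\le d_b$. Here $b$ ranges over the batches of the block, and $a$ over the cohorts of this and earlier blocks. Then update $B_a$ by (3), using $\alpha_a$.

Put $M_a:=\delta\rho^lB_a/(1-\alpha_a)$, with $B_a$ taken before the update, and put $u_b:=\max_aF_{ab}(v_b-M_a)^+$. The optimality conditions give
$$\sum_a\xi_{ab}F_{ab}(v_b-M_a)=d_bu_b.$$
They also show that $\alpha_a>0$ implies $M_a\le\rho^l$, that is, $1-\alpha_a\ge\delta B_a$. By the definition of $\delta$, the fraction of $a$ sold in earlier blocks is at most $\delta B_a$. The allocation is therefore feasible.

Let $a$ sell at the price $M_a$. By induction, its income per unit mass is $\delta\rho^l(B_a-1)$ before block $l$ and $M_a-\delta\rho^l$ after it. Its final income $I_a$ thus satisfies
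$$u_b+F_{ab}I_a\ge F_{ab}(v_b-\delta\rho^l)\ge F_{ab}(1-e^H\delta)v_b.$$
Since $W(\xi)=\sum d_bu_b+\sum c_aI_a$, inequality (2) gives $W(\xi)\ge(1-e^H\delta)W^*$. Now use Lemmas 1 and 2 and let $L\to\infty$.

### F.2. The Expansion of $\delta(H)$

Put $\epsilon:=1-\rho$, $\phi(s):=1-e^{-s}$, and $\Lambda(S):=\int_0^S\sqrt{\phi(s)}\,ds$. With $s_l:=\ln B_l\ge0$ and $\eta_l:=\sqrt{2\epsilon\phi(s_{l+1})}$, recursion (3) becomes

$$s_{l+1}-s_l=-\ln(1-\alpha_l)-\ln(1-\eta_l^2/2).\tag{F.1}$$

The right side is at least $\alpha_l+\alpha_l^2/2+\eta_l^2/2\ge\alpha_l(1+\eta_l)$. Since $\phi$ is increasing,
$$\sum_l\alpha_l\le\int_0^{s_K}\frac{ds}{1+\sqrt{2\epsilon\phi(s)}}\le s_K-\sqrt{2\epsilon}\,\Lambda(s_K)+2\epsilon s_K.$$
The function $Se^{-S}$ has a unique, nondegenerate maximum at $S=1$, and $e^{-S}\Lambda(S)$ is bounded and Lipschitz. Dividing by $B_K=e^{s_K}$ and maximizing gives

$$\delta(H)\le e^{-1}\big(1-\sqrt{2\epsilon}\,\Lambda(1)\big)+O(\epsilon).\tag{F.2}$$

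For the reverse inequality, let $\psi(u):=2\ln\cosh(u/\sqrt2)$. For $u\ge0$, we have $\psi'=\sqrt{2\phi(\psi)}$ and $0\le\psi''\le1$. Take $s_l:=\psi(l\sqrt\epsilon)$, and stop at the first $K$ with $s_K\ge1$. Then
$$K=O(\epsilon^{-1/2}),\qquad s_K=1+O(\sqrt\epsilon),\qquad s_{l+1}-s_l=\eta_l+O(\epsilon).$$

Define $\alpha_l$ by (F.1). For small $\epsilon$, convexity of $\psi$ gives
$$s_{l+1}-s_l\ge s_{l+1}/K\ge\eta_l^2\ge-\ln(1-\eta_l^2/2),$$
so $\alpha_l\in[0,1)$. Expanding (F.1) gives $\alpha_l=(s_{l+1}-s_l)(1-\eta_l)+O(\epsilon^{3/2})$, uniformly in $l$. The Riemann sum of the monotone function $\sqrt\phi$ on this grid has error $O(\sqrt\epsilon)$. Hence
$$\sum_l\alpha_l=s_K-\sqrt{2\epsilon}\,\Lambda(s_K)+O(\epsilon).$$
Dividing by $e^{s_K}$ shows that (F.2) holds with equality. Finally, $\epsilon=H+O(H^2)$ and $e^H\delta(H)=\delta(H)+O(H)$. ∎
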